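# Sharp integrability conditions for continuous associated-kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider associated kernels that are controlled only through their height and their second moment about the target point, both on one scale $s\to0$, with $ns\to\infty$. On the line, the estimator is consistent almost everywhere as soon as $\int f^{3/2}\log\log(e^e+f)<\infty$. After centering at its mean, it is also asymptotically normal almost everywhere on $\{f>0\}$. The factor $\log\log$ cannot be replaced by any of smaller order: we construct a density, and smooth symmetric kernels converging to the Gaussian one, for which the estimator diverges at *every* point, along a subsequence depending on the point. For a fixed bounded kernel with finite variance, the sharp condition is $\int f^{3/2}<\infty$. In dimension $d$ the exponent is $1+d/2$. Finally, for smooth square integrable densities on the line, $ns^2=O(1)$ is the exact bandwidth condition under which the normal limit can always be centered at $f(x)$. The kernels in our counterexamples are multimodal.

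*MSC2020 subject classifications:* Primary 62G07, 62G20; secondary 42B25.

*Keywords and phrases:* Almost everywhere convergence, asymmetric kernel, limit distribution, maximal function, unbounded density.

## 1. Introduction

A classical kernel has one shape, which is translated and dilated. An associated kernel may change its shape with the target point and with the bandwidth. This freedom was introduced to remove edge effects, as in the beta and gamma kernels of Chen [4, 5]. General theories are due to Kokonendji and Libengué Dobélé-Kpoka [12], Kokonendji and Somé [13], Esstafa, Kokonendji and Ngô [8] and, for hazard rates, Breuil and Kaakaï [2]. They replace the formula of the kernel by a few inequalities, and they assume that the function to be estimated is smooth. We ask how much can be proved from those inequalities alone.

**Definition 1.1** ([12, 13]). Let $\mathbb T\subseteq\mathbb R^d$ be the support of the unknown density. A *continuous associated kernel* is a family of densities $K_{x,h}$, $x\in\mathbb T$, $h>0$, with two properties. The support of $K_{x,h}$ contains $x$, and a random variable $Z_{x,h}$ with density $K_{x,h}$ satisfies $\mathbb E|Z_{x,h}-x|^2\to0$ as $h\to0$.

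Given independent observations $X_1,\dots,X_n$ with density $f$, the non-normalized and normalized estimators are

$$\widetilde f_n(x)=\frac1n\sum_{i=1}^nK_{x,h_n}(X_i),\qquad \widehat f_n(x)=\frac{\widetilde f_n(x)}{C_n},\qquad C_n=\int_{\mathbb T}\widetilde f_n(z)\,dz .$$

Our starting point is the following statement. Its assumption $(A_1^\alpha)$ is recalled in Section 2.

**Theorem 1.2** ([8, Theorems 3.2 and 3.3]). *Let $d=1$, let $f\in C^1(\mathbb T)$ be square integrable with integrable derivative, and assume $(A_1^\alpha)$. If $nh_n^\alpha\to\infty$, then $\widetilde f_n(x)\to f(x)$ in mean square. If also $\sqrt n\,h_n^\alpha\to0$, then $\sqrt{nh_n^\alpha}\{\widetilde f_n(x)-f(x)\}$ has a centered normal limit.*

In this paper we remove smoothness and find the integrability that must remain. For $d=1$, and under the height and moment bounds, almost everywhere consistency holds as follows.

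| Kernels | Densities |
|---|---|
| unimodal | all (classical; Remark 2.3) |
| one fixed shape, or dominated tails | $\int f^{3/2}<\infty$ |
| arbitrary | $\int f^{3/2}\log\log(e^e+f)<\infty$ |

In the last two lines, the integrand cannot be replaced by any function of $f$ of smaller order. So allowing the shape to vary costs exactly an iterated logarithm. We also give a necessary and sufficient condition for consistency at a given point, and the exact bandwidth condition for smooth unbounded densities.

The closest earlier results concern approximate identities. A bounded kernel with an integrable decreasing radial majorant is consistent almost everywhere for all densities (Devroye and Wagner [7]). For a nonnegative kernel, such a majorant is necessary for convergence at all Lebesgue points (Cerdà and Sueiro [3]). Almost everywhere convergence for dilated kernels is also studied by Shapiro [14]. For a fixed bounded kernel with finite variance, the Herz space criterion of Feichtinger and Weisz [9] and Hölder's inequality cover $f\in\mathbb L^q$ with $q>1+d/2$. We claim no novelty for that range, but that argument does not reach the critical exponent. A restricted weak type estimate at a critical exponent $p$ gives only the Lorentz space $\mathbb L^{p,1}$; see [1] for this implication and for recent work on general differentiation bases. Our positive result includes that space (Remark 5.1). To our knowledge, the two endpoint theorems and their sharpness are new.

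Two ideas are borrowed. We add weak type estimates by the method of Stein and Weiss [15]. Attaching a small remote piece to an averaging set is a familiar device in differentiation theory; see de Guzmán [10] and Hagelstein and Parissis [11]. One such piece detects only the exponent. To detect the iterated logarithm, we arrange many levels of the density so that one kernel meets all of them at a single bandwidth.

Section 2 gives the assumptions. Section 3 states the results, with the shorter proofs. Section 4 contains the two examples behind the lower bounds, and Section 5 the remaining proofs.

## 2. Assumptions and settings

We fix a finite Borel version of $f$, equal to zero outside $\mathbb T$, and put

$$p=1+d/2 .$$

We use the following conditions on the kernel.

**(K)** For each $x\in\mathbb T$ there are $\kappa_x<\infty$ and a scale $s=s(x,h)>0$, tending to $0$ with $h$, such that

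$$\sup_yK_{x,h}(y)\le\kappa_xs^{-d}\qquad\text{and}\qquad\mathbb E|Z_{x,h}-x|^2\le\kappa_xs^2 .$$

**(D)** There is a random variable $W\ge0$, not depending on $x$ or $h$, such that $\mathbb EW^2<\infty$ and

$$\mathbb P(|Z_{x,h}-x|>ts)\le\kappa_x\,\mathbb P(W>t)\qquad\text{for all }t>0 .$$

**Remark 2.1.** Let $d=1$, $A=|\mathbb EZ_{x,h}-x|$, $B=\operatorname{Var}Z_{x,h}$ and $C=\max K_{x,h}$. Assumption $(A_1^\alpha)$ of [8] asks that $A=O(h^\alpha)$, $B=O(h^{2\alpha})$ and $\max(AC,BC^2)\le c$. It implies (K) with $s=1/C$. Indeed $A^2+B\le(c^2+c)s^2$, and $s\to0$ because a density bounded by $1/s$ has variance at least $s^2/12$. One may take $s=h^\alpha$ when $C=O(h^{-\alpha})$. This last bound is used in the proofs of [8] and holds in its examples.

**Example 2.2.** We say that a kernel on $\mathbb T=\mathbb R^d$ is *of convolution type* if

$$K_{x,h}(y)=h^{-d}k_h\Big(\frac{y-x}h\Big),\qquad \sup_h\Big\{\|k_h\|_\infty+\int|u|^2k_h(u)\,du\Big\}<\infty,$$

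where the $k_h$ are positive, even, $C^\infty$ densities. Then (K) holds with $s=h$. Moreover $C_n=1$, so $\widehat f_n=\widetilde f_n$. For $d=1$ we have $A=0$, $\int K_{z,h}(y)\,dz=1$ and $\int K_{z,h}^2(y)\,dz\le c/h$. Hence both kernel assumptions $(A_1^\alpha)$ and $(A_2^\alpha)$ of [8] hold with $\alpha=1$, uniformly in $x$.

If $k_h$ does not depend on $h$, the kernel is *classical* and also satisfies (D). With $\varphi$ the standard normal density, we call a kernel of convolution type *asymptotically Gaussian* if

$$\|k_h-\varphi\|_\infty+\int(1+|u|^2)\,|k_h(u)-\varphi(u)|\,du\xrightarrow[h\to0]{}0 .$$

Bandwidth sequences always tend to zero. We write $s_n=s(x,h_n)$ and

$$\mu_n=\mathbb E\widetilde f_n(x),\qquad\sigma_n^2=\frac{f(x)}n\int K_{x,h_n}^2(y)\,dy,\qquad\Delta_h(x)=\int K_{x,h}(y)\,|f(y)-f(x)|\,dy .$$

Under (K), and for any density,

$$|\mu_n-f(x)|\le\Delta_{h_n}(x),\qquad\operatorname{Var}\widetilde f_n(x)\le\frac{\kappa_x\mu_n}{ns_n^d}.\tag{2.1}$$

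**Remark 2.3.** Let $d=1$ and let $K_{x,h}$ be unimodal and satisfy (K), as do the lognormal, Weibull and Gumbel kernels of [8]. Put $k(u)=sK_{x,h}(x+su)$ and $a=\sqrt{2\kappa_x}$. The interval $[-a,a]$ has mass at least $1/2$. So $k\ge1/(4a)$ at one of its points, and hence between that point and the mode. The mode therefore lies in $[-5a,5a]$. For $|u|\ge10a$, monotonicity between $u/2$ and $u$ gives $k(u)\le8\kappa_x|u|^{-3}$. Consequently

$$\Delta_h(x)\le c_x\sum_{j\ge0}4^{-j}\rho(2^js),\qquad \rho(r)=\frac1r\int_{|y-x|\le r}|f(y)-f(x)|\,dy .$$

At a Lebesgue point of any density, $\rho$ is bounded and $\rho(0+)=0$, so $\Delta_h(x)\to0$. This is the classical radial majorant argument. The lower bounds below are thus limits of the general theory, and do not apply to these three kernels.

From now on, $c$ and $c_x$ are positive constants that may change between lines. The Lebesgue measure of $E$ is $|E|$, and $\langle t\rangle$ is the fractional part of $t$. A *unit cube* is a set $z+[0,1)^d$ with $z\in\mathbb Z^d$.

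## 3. Main results

### 3.1. Non-normalized estimator

Consistency at a point is decided by the part of the graph of $|f-f(x)|$ that lies above a paraboloid. Define

$$\Pi_s(x)=s^{-d}\int_{\mathbb R^d}\Big(|f(y)-f(x)|-\frac{|y-x|^2}{s^2}\Big)_+dy .$$

**Proposition 3.1.** *For any density $f$ and any $x\in\mathbb T$, the following are equivalent.*

1. *$\Pi_s(x)\to0$ as $s\to0$.*
2. *$\Delta_h(x)\to0$ for every kernel satisfying (K).*
3. *$\widetilde f_n(x)\to f(x)$ in probability for every kernel satisfying (K) and all bandwidths with $ns_n^d\to\infty$.*

*Proof.* For $\lambda>0$, apply $a\le b+(a-b)_+$ with $a=|f(y)-f(x)|$ and $b=\lambda|y-x|^2/s^2$. Under (K) this gives

$$\Delta_h(x)\le\lambda\kappa_x+\kappa_x\lambda^{-d/2}\,\Pi_{s/\sqrt\lambda}(x).$$

So 1 implies 2. By (2.1), 2 implies 3.

Suppose that 1 fails. Then there are $\varepsilon>0$, a sequence $t_m\downarrow0$ and a fixed sign such that $g_m(u)=\pm\{f(x+t_mu)-f(x)\}$ satisfies $\int(g_m-|u|^2)_+\,du>\varepsilon$. Choose a bounded Borel set $E_m\subseteq\{g_m>|u|^2\}$ with $\int_{E_m}g_m>\varepsilon$. Put

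$$v_m=\int_{E_m}(1+|u|^2)\,du,\qquad\chi_m=\frac{\mathbf 1_{E_m}}{\max(1,v_m)} .$$

If $v_m\le1$, then $\int\chi_mg_m>\varepsilon$. If $v_m>1$, let $r$ be the radius of a ball of volume $1/2$. Then $v_m\le\frac12+(1+r^{-2})\int_{E_m}|u|^2du$, so $\int\chi_mg_m\ge1/(2+2r^{-2})$. In both cases $\int\chi_mg_m\ge c>0$.

The densities $k_m=\chi_m+(1-\int\chi_m)\varphi$ have bounded heights and second moments. By what precedes, $\int k_mg_m$ and $\int\varphi g_m$ cannot both tend to zero. Consider the Gaussian kernel, and the kernel that has shape $k_m$ at $h=t_m$ and is Gaussian otherwise. Both satisfy (K) with $s=h$, and one of them has a bias bounded away from zero along a subsequence of $(t_m)$. Let $h_n$ run through that subsequence so slowly that $nh_n^d\to\infty$. Then $|\mu_n-f(x)|\ge c_x(1+\mu_n)$, while $\widetilde f_n(x)-\mu_n=o_{\mathbb P}(1+\mu_n)$ by (2.1). Thus 3 fails. $\square$

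The next theorem needs no continuity. It is proved in Section 5.

**Theorem 3.2.** *Assume (K) and one of the following:*

*(a) $\int f^p\log\log(e^e+f)<\infty$;*

*(b) $\int f^p<\infty$, and (D) holds.*

*Then for almost every $x\in\mathbb T$ we have $\Delta_h(x)\to0$. At such a point, and for all bandwidths with $ns_n^d\to\infty$, the estimator $\widetilde f_n(x)$ converges to $f(x)$ in mean square. If moreover $f(x)>0$, then*

$$\frac{\widetilde f_n(x)-\mu_n}{\sigma_n}\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,1).\tag{3.1}$$

*The exceptional null set depends only on $f$ in case (a), and only on $f$ and the law of $W$ in case (b).*

We record one more consequence of (K). The ball of radius $\sqrt{2\kappa_x}\,s$ about $x$ has $K_{x,h}$-mass at least $1/2$. The Cauchy–Schwarz inequality then gives

$$\int K_{x,h}^2(y)\,dy\ge c_xs^{-d}.\tag{3.2}$$

### 3.2. Normalized estimator

Condition (K) is pointwise in $x$, so the total mass needs a separate assumption. The one below holds for the three examples of [8].

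**Corollary 3.3.** *In the setting of Theorem 3.2, suppose that $\int_{\mathbb T}K_{z,h}(y)\,dz$ is bounded uniformly in $y\in\mathbb T$ and small $h$, and tends to $1$ for almost every $y\in\mathbb T$. Then, at the same points and for the same bandwidths, $\widehat f_n(x)\to f(x)$ in probability. If $f(x)>0$, then $\{\widehat f_n(x)-\mu_n/\mathbb EC_n\}/\sigma_n$ converges in law to $\mathcal N(0,1)$.*

*Proof.* Dominated convergence gives $\mathbb EC_n\to1$. Since $C_n$ is a mean of bounded independent variables, $C_n-\mathbb EC_n=O_{\mathbb P}(n^{-1/2})$. This proves consistency. If $f(x)>0$, then $n^{-1/2}=o(\sigma_n)$ by (3.2). We conclude with (3.1), Slutsky's theorem and the identity

$$\widehat f_n(x)-\frac{\mu_n}{\mathbb EC_n}=\frac{\widetilde f_n(x)-\mu_n}{C_n}-\frac{\mu_n(C_n-\mathbb EC_n)}{C_n\,\mathbb EC_n}.\qquad\square$$

### 3.3. Optimality of the integrability conditions

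Call a bandwidth sequence *regular* if

$$h_n\to0,\qquad nh_n^d\to\infty,\qquad h_n/h_{n+1}=1+O(1/n).$$

Every sequence $h_n=cn^{-b}$ with $0<b<1/d$ is regular. The following is our main result.

**Theorem 3.4.** *Let $\psi:[0,\infty)\to[0,\infty)$ be Borel and bounded on bounded sets.*

*(a) If $\psi(t)=o(\log\log t)$ as $t\to\infty$, there are a positive density $f$ on $\mathbb R^d$ with $\int f^p\psi(f)<\infty$ and an asymptotically Gaussian kernel with the following property. For every $x\in\mathbb R^d$ and every regular bandwidth sequence, there is a subsequence $(n_m)$ such that*

$$\widetilde f_{n_m}(x)=\widehat f_{n_m}(x)\xrightarrow[m\to\infty]{\mathbb P}+\infty .$$

*In particular, $\limsup_n\widehat f_n(x)=+\infty$ almost surely.*

*(b) If $\liminf_{t\to\infty}\psi(t)=0$, there are a positive density with $\int f^p\psi(f)<\infty$ and a classical kernel with the same property.*

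**Remark 3.5.** Take $\psi=1$ in (a). We obtain a density in $\mathbb L^p$ that every bounded classical kernel with finite variance estimates consistently almost everywhere. Yet one asymptotically Gaussian kernel estimates it consistently nowhere. In the plane $p=2$, so square integrability suffices for classical kernels and does not suffice for associated ones.

The subsequence has to depend on $x$. Classical estimators are consistent in $\mathbb L^1$ by Devroye [6], and the estimator in (a) is within $\|k_{h_n}-\varphi\|_1\to0$ of the Gaussian one in that norm.

### 3.4. Optimality of the bandwidth condition

We now ask when $\mu_n$ may be replaced by $f(x)$ in (3.1). Even if $f$ is smooth everywhere, its high values far from $x$ decide the answer.

**Theorem 3.6.** *Let $p<q<d+2$ and $\gamma=2-(d+2)/q\in(0,1)$.*

*(a) Assume (K). Let $f\in\mathbb L^q$ be differentiable at an interior point $x$ of $\mathbb T$, with $f(x)>0$. Then $\Delta_h(x)=o(s^\gamma)$. If $ns_n^d\to\infty$ and $ns_n^{d+2\gamma}=O(1)$, then*

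$$\frac{\widetilde f_n(x)-f(x)}{\sigma_n}\xrightarrow[n\to\infty]{\mathcal L}\mathcal N(0,1).$$

*(b) Let $h_n\to0$ and $nh_n^d\to\infty$, and let $nh_n^{d+2\gamma}$ be unbounded. There are a positive $C^\infty$ density $f\in\mathbb L^q$ and an asymptotically Gaussian kernel such that $\sqrt{nh_n^d}\,\{\widetilde f_n(0)-f(0)\}\to+\infty$ in probability along a subsequence.*

For $d=1$, $q=2$ and $s=h^\alpha$, the condition reads $\sqrt n\,h_n^\alpha=O(1)$. At interior points of $\{f>0\}$, the assumption $f'\in\mathbb L^1$ can therefore be deleted from Theorem 1.2, with the normalization $\sigma_n$. Its bandwidth condition can then be relaxed from $o(1)$ to $O(1)$, and no further. If $f$ is also bounded, then $|f(y)-f(x)|\le c_x|y-x|$ for all $y$, and the usual condition $ns_n^{d+2}\to0$ suffices.

## 4. Two periodic examples

We look for bounded periodic functions $g\ge0$ with the following property.

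**(P)** For every $x\in\mathbb R^d$ there are $s>0$ and a finite union $S$ of bounded boxes such that

$$\int_S(1+|u|^2)\,du\le d+4\qquad\text{and}\qquad\int_Sg(x+su)\,du\ge\frac1{32}.$$

The first example has one level. Its set $S$ does not depend on $x$.

**Lemma 4.1.** *For $R\ge2$, let $g(y)=R^2\,\mathbf 1\{\langle y_1\rangle\le2R^{-d-2}\}$ and*

$$S_R=[R,R+R^{-d-1}]\times[0,R]^{d-1}.$$

*Then $\int_Qg^p=2$ for every unit cube $Q$. For every $x$ there is $s>0$ such that $g(x+su)=R^2$ for all $u\in S_R$, and (P) holds with $S=S_R$.*

*Proof.* The first claim follows from $2p=d+2$. We have $|S_R|=R^{-2}$, and $|u|^2\le(d+3)R^2$ on $S_R$. Choose $s\in[1/R,2/R]$ with $x_1+sR\in\mathbb Z$. For $u\in S_R$ we then have $\langle x_1+su_1\rangle=s(u_1-R)\le2R^{-d-2}$. $\square$

The second example has $2^L$ levels. It achieves (P) with a $p$-th moment that is $L$ times smaller, and $L$ is of the order of the iterated logarithm of its highest level.

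**Lemma 4.2.** *Let $L\ge2$ be an integer and $N=2^L$. There is a $2^N\mathbb Z^d$-periodic function $g$ with values in $\{0\}\cup[1,16^N]$ that satisfies (P) and*

$$\int_Qg^p\le\frac2L\qquad\text{for every unit cube }Q .$$

*Proof.* **The function.** For $\omega\in\{0,1\}$ and $0\le l<L$, set

$$e_l^\omega(y)=\big(\lfloor2^{-2^l}y_1\rfloor+\omega\big)\bmod2,\qquad J^\omega(y)=\sum_{l=0}^{L-1}2^le_l^\omega(y)\in\{0,\dots,N-1\}.$$

Thus bit $l$ of $J^0(y)$ is the binary digit of $y_1$ in position $2^l$, and $J^1$ has the complementary bits. Define

$$g^\omega(y)=16^{J^\omega(y)}\,\mathbf 1\big\{\langle y_1\rangle<L^{-1}4^{-(d+2)J^\omega(y)}\big\},\qquad g=\max(g^0,g^1).$$

The periodicity and the range of $g$ are clear. The function $J^\omega$ is constant on each unit cube $Q$, and $16^p=4^{d+2}$. Hence $\int_Q(g^\omega)^p=1/L$ and $\int_Qg^p\le2/L$.

We use the following property of binary digits. Let $y$ be uniform on a dyadic cube of side $2^t$, where $t\ge1$ is an integer. Then the bits $e_l^\omega(y)$ with $2^l<t$ are independent and uniform on $\{0,1\}$, and the other bits are constant.

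**The levels seen from $x$.** Fix $x$. Choose $\omega$ so that

$$\Lambda=\{1\le l\le L-1:\ e_l^\omega(x)=0\}$$

has at least $(L-1)/2\ge L/4$ elements. Put $i=J^\omega(x)$ and $s=4^{-i}$.

For $l\in\Lambda$, let $P_l$ be the set of $j\in\{0,\dots,N-1\}$ whose bits above $l$ agree with those of $i$ and whose bits $l$ and $l-1$ both equal $1$. The highest bit in which such a $j$ differs from $i$ is $l$, so the sets $P_l$ are disjoint. Moreover

$$\#P_l=2^{l-1},\qquad2^{l-1}<j-i<2^{l+1}\quad\text{for }j\in P_l .$$

For $j\in P_l$, let $D_j$ be the dyadic cube of side $4^{j-i}$ containing $x$. This side is $2^t$ with $2^l<t<2^{l+2}$. On $D_j$, the bits $0,\dots,l$ are therefore free, bit $l+1$ may be free, and all higher bits are constant. The constant bits agree with those of $i$, and hence with those of $j$. So the proportion $\pi_j$ of $D_j$ on which $J^\omega=j$ is $2^{-l-1}$ or $2^{-l-2}$. It follows that $\frac18\le\sum_{j\in P_l}\pi_j\le\frac14$, and

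$$\Sigma:=\frac1L\sum_{l\in\Lambda}\sum_{j\in P_l}\pi_j\in\Big[\frac1{32},\frac14\Big].$$

**The set $S$.** For $j\in\bigcup_{l\in\Lambda}P_l$, let

$$S_j=\{u:\ x+su\in D_j,\ g^\omega(x+su)=16^j\},$$

and let $S$ be the union of these sets. They are disjoint finite unions of bounded boxes, and

$$|S_j|=s^{-d}\,\pi_j\,4^{d(j-i)}\,L^{-1}4^{-(d+2)j}=\frac{\pi_j}{L\,16^j}.$$

On $S_j$ we have $|u|\le\sqrt d\,4^{j-i}/s=\sqrt d\,4^j$. Therefore

$$\int_Sg(x+su)\,du\ge\sum_j16^j|S_j|=\Sigma,\qquad\int_S(1+|u|^2)\,du\le(d+1)\Sigma .$$

This proves (P). $\square$

## 5. Proofs of Theorems 3.2, 3.4 and 3.6

### Proof of Theorem 3.2

Let $M$ be the centered Hardy–Littlewood maximal operator. For $j\ge0$, put

$$f_j=f\,\mathbf 1\{4^j<f\le4^{j+1}\},\qquad G_j=2^{dj}Mf_j,\qquad a_j=2^{dj}\int f_j\le\int f_j^p .$$

In both cases $\sum_ja_j<\infty$. The weak type $(1,1)$ inequality for $M$ gives

$$|\{G_j>t\}|\le c\,a_j/t\qquad(t>0).\tag{5.1}$$

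**The bias in case (a).** The hypothesis implies $\sum_ja_j\log(j+2)<\infty$. Separating the cases $a_j\ge(j+2)^{-4}$ and $a_j<(j+2)^{-4}$, we get

$$a_j\log^+(1/a_j)\le4a_j\log(j+2)+(j+2)^{-2},$$

where the left side is read as $0$ if $a_j=0$. Hence

$$\sum_ja_j\{1+\log^+(1/a_j)\}<\infty.\tag{5.2}$$

We claim that $\sum_jG_j<\infty$ almost everywhere. Following [15], split the terms according to their size. Those with $G_j\le a_j$ have a finite sum. By (5.1) and the Borel–Cantelli lemma, at almost every point only finitely many terms exceed $1$. For the others, if $0<a_j<1$,

$$\int G_j\mathbf 1\{a_j<G_j\le1\}\le a_j|\{G_j>a_j\}|+\int_{a_j}^1|\{G_j>t\}|\,dt\le c\,a_j\{1+\log(1/a_j)\}.$$

These integrals are summable by (5.2), which proves the claim.

Let $x$ be a Lebesgue point of $f$ with $\sum_jG_j(x)<\infty$, and let $4^{j_0}\ge f(x)$. Where $f(y)\le4^{j_0}$, the integrand of $\Pi_s(x)$ vanishes unless $|y-x|\le2^{j_0}s$. Where $f_j(y)>0$ with $j\ge j_0$, it is at most $f_j(y)$ and vanishes unless $|y-x|\le2^{j+1}s$. Thus

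$$\Pi_s(x)\le s^{-d}\int_{|y-x|\le2^{j_0}s}|f(y)-f(x)|\,dy+c\sum_{j\ge j_0}G_j(x).$$

Let $s\to0$ and then $j_0\to\infty$. We obtain $\Pi_s(x)\to0$, and $\Delta_h(x)\to0$ by Proposition 3.1.

**The bias in case (b).** For $i\in\mathbb Z$ and $j\ge0$, put

$$v_i=4^i\,\mathbb P(W>2^i),\qquad w_j=\sum_{l\ge0}2^{-l}v_{j-l}.$$

Since $\sum_iv_i\le\frac43\mathbb EW^2$, we have $\sum_jw_j<\infty$. Also $w_j>0$, because (D) excludes $W=0$ almost surely. For any integer $l\ge0$, split the following integral at $|y-x|=2^{j-l}s$. Using (K) inside the ball and (D) outside it,

$$\int K_{x,h}f_j\le c_x\big\{2^{-dl}G_j(x)+4^j\,\mathbb P(W>2^{j-l})\big\}\le c_x\big\{2^{-dl}G_j(x)+8^lw_j\big\}.$$

If $G_j(x)\le w_j$, take $l=0$. If $w_j<G_j(x)<\infty$, take the largest $l$ with $2^{(d+3)l}\le G_j(x)/w_j$. With $\theta=3/(d+3)$, this gives

$$\sup_h\int K_{x,h}f_j\le c_xU_j(x),\qquad U_j=w_j+G_j^\theta w_j^{1-\theta}.$$

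On a unit cube $Q$, (5.1) yields

$$\int_QG_j^\theta\le\int_0^\infty\theta t^{\theta-1}\min(1,ca_j/t)\,dt\le c\,a_j^\theta .$$

By Hölder's inequality $\sum_ja_j^\theta w_j^{1-\theta}<\infty$. Hence $\sum_jU_j<\infty$ almost everywhere.

Let $x$ be a Lebesgue point where this series converges. For $4^{j_0}\ge f(x)$ and $R>0$, (K) and Markov's inequality give

$$\Delta_h(x)\le\kappa_xs^{-d}\int_{|y-x|\le Rs}|f(y)-f(x)|\,dy+\frac{4^{j_0}\kappa_x}{R^2}+c_x\sum_{j\ge j_0}U_j(x).$$

Let $h\to0$, then $R\to\infty$, then $j_0\to\infty$. This proves $\Delta_h(x)\to0$.

**The limit theorems.** Mean square convergence follows from (2.1). Suppose $f(x)>0$, and put $Y_n=K_{x,h_n}(X_1)$ and $V_n=\int K_{x,h_n}^2$. By (K) and (3.2),

$$|\mathbb EY_n^2-f(x)V_n|\le\kappa_xs_n^{-d}\Delta_{h_n}(x)=o(V_n),\qquad(\mathbb EY_n)^2=O(1)=o(V_n).$$

So $\operatorname{Var}Y_n\sim f(x)V_n$. Since $ns_n^d\to\infty$, we also have $|Y_n-\mathbb EY_n|\le\kappa_xs_n^{-d}=o(\sqrt{nV_n})$. Lindeberg's condition holds, and (3.1) follows. $\square$

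**Remark 5.1.** Case (a) uses only (5.2). That condition also holds for densities in the Lorentz space $\mathbb L^{p,1}$, for which $\sum_ja_j^{1/p}<\infty$.

### Proof of Theorem 3.4

We treat both parts together. Put $\Psi(t)=t+t^p\psi(t)$.

**Step 1: choice of the periodic functions.** For each $m\ge1$ we choose a function $g^{(m)}$ from Section 4 such that

$$\int_Q\Psi(4^mg^{(m)})\le2^{-m-1}(2m)^{-d}\qquad\text{for every unit cube }Q.\tag{5.3}$$

In case (a) we use Lemma 4.2. The integral is at most

$$\frac{2\cdot4^{mp}}L\Big(1+\sup\{\psi(t):t\le4^m16^{2^L}\}\Big).$$

For fixed $m$ the supremum is $o(L)$ as $L\to\infty$, so a large $L$ works.

In case (b) we use Lemma 4.1. The integral equals $2\cdot4^{mp}\{t^{1-p}+\psi(t)\}$ with $t=4^mR^2$. Since $\liminf\psi=0$, some $R=R_m\ge m+1$ works.

**Step 2: finitely many shapes.** Fix $m$. For each $x$, property (P) provides $s>0$ and $\chi\in C_c^\infty$ with $0\le\chi\le\mathbf 1_S$ and $\int\chi(u)g^{(m)}(x+su)\,du>1/64$. The map

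$$(z,t)\mapsto\int\chi(u)\,g^{(m)}(z+tu)\,du=t^{-d}\int\chi\Big(\frac{y-z}t\Big)g^{(m)}(y)\,dy$$

is continuous. So the inequality persists on a product neighborhood of $(x,s)$. By periodicity and compactness, there are finitely many functions $\chi_{m,\nu}\in C_c^\infty$ and open intervals $I_{m,\nu}\subset(0,\infty)$ such that

$$0\le\chi_{m,\nu}\le1,\qquad\int(1+|u|^2)\chi_{m,\nu}(u)\,du\le d+4,$$

and such that for every $z\in\mathbb R^d$ some $\nu$ satisfies

$$\int\chi_{m,\nu}(u)\,g^{(m)}(z+tu)\,du>\frac1{64}\qquad\text{for all }t\in I_{m,\nu}.\tag{5.4}$$

Shrinking the intervals preserves this property. We may therefore take them compact, of positive length, and pairwise disjoint for fixed $m$. In case (b), Lemma 4.1 lets us take all $\chi_{m,\nu}$ equal to one function $\chi_m$, supported in $S_{R_m}$.

**Step 3: rescaling.** Choose successively numbers $\tau_m$, with $1/\tau_m\in\mathbb N$, so small that the intervals $H_{m,\nu}=\tau_mI_{m,\nu}$ satisfy three conditions:

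1. They lie in $(0,1/m)$, to the left of all intervals of the earlier stages.
2. We have $h|u|<1$ for $h\in H_{m,\nu}$ and $u\in\operatorname{supp}\chi_{m,\nu}$.
3. If $t$ is the left endpoint of $H_{m,\nu}$, then $[t,t(1+t^d)]\subseteq H_{m,\nu}$.

The third condition can be met because the ratio of the endpoints does not depend on $\tau_m$. Define

$$g_m(y)=4^mg^{(m)}(y/\tau_m)\,\mathbf 1_{[-m,m)^d}(y).$$

By (5.3), $\int\Psi(g_m)\le2^{-m-1}$. Now let $|x|\le m-1$. By condition 2 and by (5.4) with $z=x/\tau_m$, some $\nu$ satisfies

$$\int\chi_{m,\nu}(u)\,g_m(x+hu)\,du>\frac{4^m}{64}\qquad\text{for all }h\in H_{m,\nu}.\tag{5.5}$$

**Step 4: the density.** The nonzero values of $g_m$ are at least $1$, so $\sum_m|\{g_m>0\}|<\infty$. The supremum $g_*=\sup_mg_m$ is therefore attained almost everywhere, and

$$\int\Psi(g_*)\le\sum_m\int\Psi(g_m)\le\frac12 .$$

The map $\lambda\mapsto\int\max(\lambda\varphi,g_*)$ is continuous. It is at most $1/2$ at $\lambda=0$ and at least $1$ at $\lambda=1$. Choose $\lambda\in(0,1]$ so that $f=\max(\lambda\varphi,g_*)$ is a density, and give $f$ the value $1$ on the null set where it is infinite. Then $f>0$, $f\ge g_m$ almost everywhere, and

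$$\int f^p\psi(f)\le\frac12+\int(\lambda\varphi)^p\psi(\lambda\varphi)<\infty .$$

**Step 5: the kernel.** In case (a), take smooth functions $\zeta_{m,\nu}:(0,\infty)\to[0,1]$ that equal $1$ on $H_{m,\nu}$ and have pairwise disjoint compact supports. This is possible because the intervals are disjoint and accumulate only at $0$. Put

$$r_h(u)=\sum_{m,\nu}2^{-m}\zeta_{m,\nu}(h)\{\chi_{m,\nu}(u)+\chi_{m,\nu}(-u)\}.$$

In case (b), put

$$r_h(u)=\sum_m2^{-m}\{\chi_m(u)+\chi_m(-u)\}.$$

This second sum does not depend on $h$, and it is locally finite since $R_m\to\infty$. In both cases let

$$k_h=\frac{\varphi+r_h}{1+\int r_h}.\tag{5.6}$$

We have $0\le r_h\le2$ and $\int(1+|u|^2)r_h\le2(d+4)$, so the kernel is of convolution type. In case (b) it is classical. In case (a), at most one term of $r_h$ is nonzero, and its index $m$ tends to infinity as $h\to0$. The kernel is thus asymptotically Gaussian.

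**Step 6: divergence.** Fix $x$ and a regular bandwidth sequence. For every large $m$, (5.5) gives an interval $H_{m,\nu}$, with left endpoint $t_m$, on which

$$\int K_{x,h}(y)f(y)\,dy\ge\frac{2^m}{64(2d+9)}.\tag{5.7}$$

Since $1/n=o(h_{n+1}^d)$, regularity gives $h_n\le h_{n+1}(1+h_{n+1}^d)$ for large $n$. Let $n_m$ be the largest $n$ with $h_n\ge t_m$. It exists for large $m$ and tends to infinity. For large $m$,

$$t_m\le h_{n_m}\le h_{n_m+1}(1+h_{n_m+1}^d)\le t_m(1+t_m^d).$$

By condition 3, $h_{n_m}\in H_{m,\nu}$. By condition 1, the indices $n_m$ are then strictly increasing. Now (5.7) shows that $\mu_{n_m}\to\infty$, and (2.1) shows that $\widetilde f_{n_m}(x)/\mu_{n_m}\to1$ in probability. This proves divergence in probability. Divergence holds almost surely along a further subsequence. $\square$

### Proof of Theorem 3.6

**Part (a).** Choose $\delta>0$ such that $|f(y)-f(x)|\le c_x|y-x|$ for $|y-x|\le\delta$. This ball contributes $O(s)$ to $\Delta_h(x)$. Let $K'(y)=K_{x,h}(y)\mathbf 1\{|y-x|>\delta\}$ and $1/q+1/q'=1$. By (K),

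$$\|K'\|_1\le\kappa_xs^2/\delta^2,\qquad\|K'\|_{q'}\le\|K'\|_\infty^{1/q}\|K'\|_1^{1/q'}\le c_xs^\gamma .$$

For every $T>0$, Hölder's inequality gives

$$\Delta_h(x)\le c_x\big\{s+(f(x)+T)s^2+s^\gamma\|f\,\mathbf 1\{f>T\}\|_q\big\}.$$

Divide by $s^\gamma$, let $h\to0$, and then let $T\to\infty$. This proves $\Delta_h(x)=o(s^\gamma)$. The last part of the proof of Theorem 3.2 now gives (3.1). Finally, by (3.2),

$$\frac{|\mu_n-f(x)|}{\sigma_n}=o\Big(\sqrt{ns_n^{d+2\gamma}}\Big)\longrightarrow0 .$$

**Part (b).** Choose increasing indices $n_m$ such that $t_m=h_{n_m}$ decreases strictly and

$$t_m\le8^{-m},\qquad n_mt_m^{d+2\gamma}\ge32^m .$$

Let $\beta\in C_c^\infty$ be nonzero, with $0\le\beta\le1$ and support in $\{|y|\le1/2\}$. With $z_m=(m,0,\dots,0)$, put

$$\beta_m(y)=\beta\Big(\frac{y-z_m}{t_m^{1+2/d}}\Big),\qquad f=\lambda\varphi+\sum_{m\ge1}2^{-m}t_m^{-(d+2)/q}\beta_m .$$

The sum is locally finite. Its $m$-th term has $\mathbb L^q$ norm at most $2^{-m}$ and integral less than $2^{-m}$. For a suitable $\lambda\in(0,1)$, the function $f$ is thus a positive $C^\infty$ density in $\mathbb L^q$, with $f(0)=\lambda\varphi(0)$.

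Define $k_h$ by (5.6), where now

$$r_{t_m}(u)=2^{-m}\{\beta_m(t_mu)+\beta_m(-t_mu)\}$$

and $r_h=0$ for all other $h$. Then

$$\|r_{t_m}\|_\infty\le2^{1-m},\qquad\int r_{t_m}\le t_m^2,\qquad\int|u|^2r_{t_m}(u)\,du\le2^{1-m}(m+1)^2,$$

so the kernel is asymptotically Gaussian. Moreover,

$$\int\varphi(u)f(t_mu)\,du\ge f(0)(1+t_m^2)^{-d/2},\qquad\int r_{t_m}(u)f(t_mu)\,du\ge4^{-m}t_m^\gamma\int\beta^2 .$$

Since $t_m^2\le8^{-m}t_m^\gamma$, the bias $b_m=\mathbb E\widetilde f_{n_m}(0)-f(0)$ is at least $c\,4^{-m}t_m^\gamma$ for large $m$. Hence $n_mt_m^db_m^2\to\infty$. As $n_mt_m^d\to\infty$, also $n_mt_m^db_m\to\infty$. By (2.1),

$$\frac{\operatorname{Var}\widetilde f_{n_m}(0)}{b_m^2}\le\frac{c\,\{f(0)+b_m\}}{n_mt_m^d\,b_m^2}\longrightarrow0 .$$

Therefore $\{\widetilde f_{n_m}(0)-f(0)\}/b_m\to1$ in probability, while $\sqrt{n_mt_m^d}\,b_m\to\infty$. $\square$

## References

[1] *Beyond the halo conjecture: structure and extensions* (2026). Preprint, arXiv:2612.20778.

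[2] Breuil, L. and Kaakaï, S. (2025). Nonparametric hazard rate estimation with associated kernels and minimax bandwidth choice. Preprint, arXiv:2509.24535.

[3] Cerdà, J. L. and Sueiro, J. M. (1983). Approximate identities and convergence at Lebesgue points. *Rendiconti del Circolo Matematico di Palermo* **32** 5–12.

[4] Chen, S. X. (1999). Beta kernel estimators for density functions. *Computational Statistics and Data Analysis* **31** 131–145.

[5] Chen, S. X. (2000). Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics* **52** 471–480.

[6] Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics* **11** 896–904.

[7] Devroye, L. and Wagner, T. J. (1979). The $L_1$ convergence of kernel density estimates. *Annals of Statistics* **7** 1136–1139.

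[8] Esstafa, Y., Kokonendji, C. C. and Ngô, T.-B.-T. (2024). Asymptotic properties of continuous associated-kernel density estimators. Preprint, hal-04112846v2.

[9] Feichtinger, H. G. and Weisz, F. (2006). Wiener amalgams and pointwise summability of Fourier transforms and Fourier series. *Mathematical Proceedings of the Cambridge Philosophical Society* **140** 509–536.

[10] de Guzmán, M. (1975). *Differentiation of Integrals in $\mathbb R^n$*. Lecture Notes in Mathematics **481**. Springer, Berlin.

[11] Hagelstein, P. and Parissis, I. (2017). Tauberian constants associated to centered translation invariant density bases. arXiv:1705.10094.

[12] Kokonendji, C. C. and Libengué Dobélé-Kpoka, F. G. B. (2018). Asymptotic results for continuous associated kernel estimators of density functions. *African Diaspora Journal of Mathematics* **21** 87–97.

[13] Kokonendji, C. C. and Somé, S. M. (2018). On multivariate associated kernels to estimate general density functions. *Journal of the Korean Statistical Society* **47** 112–126.

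[14] Shapiro, H. S. (1977). Convergence almost everywhere of convolution integrals with a dilation parameter. In *Constructive Theory of Functions of Several Variables*, Lecture Notes in Mathematics **571**. Springer, Berlin.

[15] Stein, E. M. and Weiss, N. J. (1969). On the convergence of Poisson integrals. *Transactions of the American Mathematical Society* **140** 35–54.
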